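\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}
  {\endinnercustomthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tp}{\mathtt{top}}
\newcommand{\sm}{\mathtt{sm}}
\newcommand{\aff}{\mathtt{aff}}

\title{Local Borsuk-Ulam for Maps:\\ Flat, Smooth, and Topological Charts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a continuous map $f:\S^d\to\R^n$ never identifies antipodal points, then its image does not embed in $\R^d$. Chase, Chornomaz, Moran and Yehudayoff proved a local form of this principle for covers of the sphere, at the cost of a factor of two. They asked for a local form for maps: must the image have a point all of whose neighborhoods have large dimension?

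We answer this question, and find that whether the factor of two is lost depends on how dimension is measured. For the dimension of the affine span nothing is lost, and the optimal bound is $d+1$. For the least dimension of a Euclidean space into which a neighborhood embeds, the optimal bound is exactly $\min\{d,\lceil\frac{d+3}{2}\rceil\}$, with no regularity assumption on $f$. The affine bound is fragile: there are images that lie locally in real-analytic submanifolds of dimension $d/2+O(\sqrt d)$. The same bounds hold for a local version of the topological Radon theorem.
\end{abstract}

\section{Introduction}

Topological lower bounds usually speak about an object as a whole. The Borsuk-Ulam (BU) theorem~\cite{Borsuk} is the standard example. Call a continuous map $f$ on the sphere $\S^d$ \emph{separating} if $f(x)\neq f(-x)$ for all $x$. The theorem says that the image of a separating map does not fit in $\R^d$. Its covering version says that many open sets are needed to cover the sphere if none of them contains an antipodal pair. Neither version says that anything complicated happens near a single point.

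Some applications need such local information. Motivated by replicable learning, Chase, Chornomaz, Moran and Yehudayoff~\cite{CCMY} showed that in every such cover some point lies in about $d/2$ sets, and that this is optimal. They then asked whether the image of a separating map must have a point of large local dimension, and left the choice of a notion of dimension open.

This work answers their question for the notions obtained by fitting a neighborhood into a flat, a smooth, or a topological chart. Theorems~\ref{t:aff} to~\ref{t:radon} are the main results; auxiliary and quoted statements carry numbers.

\paragraph{Topology.}
The three kinds of charts behave as follows.
\begin{itemize}
\item For flat charts, BU localizes with no loss. Every neighborhood of some point of the image affinely spans at least $d+1$ dimensions (Theorem~\ref{t:aff}).

\item For topological charts, half of the dimension is lost. We construct an image that locally embeds in dimension $\lceil\frac{d+3}{2}\rceil$, and prove that for $d\geq3$ no image, however wild, does better (Theorem~\ref{t:top}).

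\item For smooth charts, and even for real-analytic ones, half of the dimension is still lost, up to an additive $O(\sqrt d)$ (Theorem~\ref{t:sm}).
\end{itemize}

\paragraph{Combinatorics.}
The same three statements hold for maps of the boundary of a simplex under which disjoint faces have disjoint images (Theorem~\ref{t:radon}).

\section{Main Results}

Throughout, $d\geq1$, and
\[k=\lfloor d/2\rfloor+1,\qquad t=k+1=\lceil(d+3)/2\rceil .\]

\subsection{Topology}

We begin with what is known. A subset of $\S^d$ is \emph{antipodal-free} if it contains no pair $x,-x$.

\begin{theorem}[\cite{CCMY}]\label{t:LS}
In every finite cover of $\S^d$ by open antipodal-free sets, some $t$ of the sets have a common point. The number $t$ is optimal.
\end{theorem}

An equivalent statement, which goes back to Shchepin~\cite{Shchepin} and to Izydorek and Jaworowski~\cite{IJ,Jaw}, is that $k$ is the least dimension of a polyhedron that receives a separating map from $\S^d$. This settles the question for the covering dimension. Indeed, pulling back a fine cover of the image $Y$ of a separating map shows that $\dim Y\geq k$, and by compactness some point has only neighborhoods of dimension at least $k$.

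Here is a standard extremal example. Cut the plane into three sectors of angle $2\pi/3$, and let $T$ be a tripod with one leg for each sector. Send $z\in\R^2$ to the leg of its sector, at a height equal to the distance from $z$ to the three cuts. The points $z$ and $-z$ have the same image only if $z=0$. The product of $k$ copies is therefore a separating map
\begin{equation}\label{eq:tripod}
\S^d\subseteq\S^{2k-1}\longrightarrow T^k .
\end{equation}
The space $T^k$ is a cone, so every neighborhood of its apex contains a copy of the whole image, and by BU it does not embed in $\R^d$. Thus the example saves covering dimension by creating a very singular point. {\em Is such a point unavoidable? Does a finer notion of dimension recover the full strength of BU?}

\begin{definition}[Local dimensions]
Let $Y\subseteq\R^n$ be compact. Define $\tp(Y)$, $\sm(Y)$ and $\aff(Y)$ to be the least $s$ such that every point of $Y$ has a neighborhood in $Y$ that is, respectively,
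\begin{enumerate}
\item homeomorphic to a subset of $\R^s$;
\item contained in a smooth submanifold of $\R^n$ of dimension at most $s$;
\item contained in an affine subspace of $\R^n$ of dimension at most $s$.
\end{enumerate}
\end{definition}

For instance, $\tp(Y)\geq s$ means that $Y$ has a point none of whose neighborhoods embeds in $\R^{s-1}$. We have $\dim Y\leq\tp(Y)\leq\sm(Y)\leq\aff(Y)$. The results above and the round sphere place the optimal value of each of the last three quantities between $k$ and $d+1$. I am not aware of earlier work that closes this factor-two gap for any of them. More recent work has concerned covers: see~\cite{FW}, and the theorem of Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHHLT} that the overlap is at least $d+1$ when every set lies in an open hemisphere.

\begin{customthm}{A}[Flat charts]\label{t:aff}
Let $Y$ be the image of a separating map $\S^d\to\R^n$. For every continuous $g:Y\to\R^d$, there is a point of $Y$ on no neighborhood of which $g$ is injective. Consequently, $\aff(Y)\geq d+1$. The round sphere shows that this is sharp.
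\end{customthm}

The proof is short. It adapts the diagonal class argument of Conner and Floyd~\cite[Section~33]{CF}, who proved that there is no separating map from $\S^d$ to a smooth manifold of dimension less than $d$. See also Hopf~\cite{Hopf} and Akopyan, Karasev and Volovikov~\cite{AKV}.

In Theorem~\ref{t:aff} the point depends on $g$. If one point worked for every $g$, we would have $\tp(Y)\geq d+1$. The next theorem gives the exact price of exchanging the two quantifiers.

\begin{customthm}{B}[Topological charts]\label{t:top}
The image $Y$ of every separating map $\S^d\to\R^n$ satisfies $\tp(Y)\geq\min\{d,t\}$. This is sharp for every $d$. Moreover, there is a separating map whose image lies in a $k$-dimensional polyhedron that locally embeds in $\R^{k+1}$.
\end{customthm}

So the very singular point of~\eqref{eq:tripod} can be avoided. The construction replaces an arbitrary polyhedron by one whose sheets can be linearly ordered near each point. For two-dimensional polyhedra, a replacement of this kind is provided by resolution by fake surfaces~\cite{ORS}.

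For $d\geq3$ the lower bound exceeds the bound from Theorem~\ref{t:LS} by one. Its proof has to handle spaces that are manifolds in some places and arbitrary compact subsets of Euclidean space in others. We make the space thin near its non-manifold points, and then join the diagonal class of the manifold part to a class that exists on the thin part for dimensional reasons.

One may suspect that the difference between Theorems~\ref{t:aff} and~\ref{t:top} comes from the great flexibility of homeomorphisms. It does not.

\begin{customthm}{C}[Smooth charts]\label{t:sm}
For every $d$ there are $n$ and a separating map $\S^d\to\R^n$ whose image $Y$ satisfies
\[\sm(Y)\leq k+2\sqrt k+2 .\]
The submanifolds that witness this can be taken to be real-analytic. Hence the least possible value of $\sm(Y)$ is $d/2+O(\sqrt d)$.
\end{customthm}

In particular, Theorem~\ref{t:aff} needs exact flatness. In this image, every ball of small radius $r$ is within $O(r^2)$ of an affine subspace of dimension $(1/2+o(1))d$. Also, by the theorem of Conner and Floyd, the local submanifolds cannot be replaced by a single one of dimension less than $d$.

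I have not determined the lower-order term in Theorem~\ref{t:sm}, and leave it as a question.

\begin{question}
Is there, for every $d$, a separating map whose image satisfies $\sm(Y)\leq d/2+O(1)$?
\end{question}

\subsection{Combinatorics}

Let $\Delta_{d+1}$ be the simplex on the vertex set $[d+2]$. A continuous map $\partial\Delta_{d+1}\to\R^n$ is \emph{Radon-free} if disjoint faces have disjoint images. The topological Radon theorem~\cite{BB} says that $n\geq d+1$ for such a map. Kneser colorings give Radon-free maps, and this is how the colorful chains theorem of~\cite{CCMY} is related to BU. The local form of Radon's theorem is as follows.

\begin{customthm}{D}[Local Radon]\label{t:radon}
Over all $n$ and all images $Y$ of Radon-free maps $\partial\Delta_{d+1}\to\R^n$, the minimum of $\aff(Y)$ is $d+1$, the minimum of $\tp(Y)$ is $\min\{d,t\}$, and the minimum of $\sm(Y)$ is $d/2+O(\sqrt d)$.
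\end{customthm}

\section{Proof of Theorem~\ref{t:aff}}

\subsection{Equivariant Cohomology}

All cohomology has coefficients in $\mathbb F_2$. The group $G=\mathbb Z/2$ acts on a square $X^2=X\times X$ by exchanging the factors, and $\Delta_X$ denotes the diagonal. We write $H_G^*$ for Borel cohomology, which is a module over $H_G^*(\mathrm{pt})=\mathbb F_2[w]$ with $\deg w=1$. We use two standard facts.
\begin{itemize}
\item If $G$ acts trivially on $X$, then $H_G^*(X)=H^*(X)[w]$.
\item If $(X,X')$ is a pair of compact $G$-polyhedra and the action on $X\setminus X'$ is free, then $H_G^*(X,X')=H^*(X/G,X'/G)$. This vanishes in degrees above $\dim(X\setminus X')$.
\end{itemize}

\begin{lem}[Diagonal class]\label{l:diag}
Let $M$ be a topological $s$-manifold without boundary. There is a class $U\in H_G^s(M^2,M^2\setminus\Delta_M)$ that restricts to $w^s$ at every point of $\Delta_M$.
\end{lem}

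\begin{proof}
By the Thom isomorphism~\cite[Chapter~6]{Spanier}, the group $H^i(M^2,M^2\setminus\Delta_M)$ vanishes for $i<s$, and for $i=s$ it is a product of copies of $\mathbb F_2$, one for each component of $M$. The Thom class is therefore $G$-invariant. By the Borel spectral sequence it has a unique equivariant lift $U$. Over a chart, the pair is equivariantly homotopy equivalent to $(\R^s,\R^s\setminus\{0\})$ with the action $v\mapsto-v$. There $U$ is the equivariant Thom class, whose restriction to the origin is $w^s$.
\end{proof}

Both lower bounds end by contradicting the next lemma.

\begin{lem}\label{l:sphere}
No class $\theta\in H_G^d(\S^d\times\S^d)$ has all three of the following properties:
\begin{enumerate}
\item it restricts to $w^d$ at some point of the diagonal;
\item it restricts to zero on $\{(x,-x):x\in\S^d\}$;
\item its underlying ordinary class restricts to zero on $\S^d\times\{x_0\}$ for some $x_0$.
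\end{enumerate}
\end{lem}

\begin{proof}
The Borel spectral sequence gives an exact sequence
\[H_G^d(\mathrm{pt})\longrightarrow H_G^d(\S^d\times\S^d)\longrightarrow H^d(\S^d\times\S^d)^G .\]
The last group is generated by $u\times1+1\times u$, where $u$ generates $H^d(\S^d)$. So the third property implies $\theta\in\{0,w^d\}$, and the first gives $\theta=w^d$. The set in the second property is a free $G$-space with quotient $\R P^d$, and $w^d$ is nonzero on it.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{t:aff}]
Let $f$ be the separating map, and suppose that $g$ is locally injective. By compactness there is $\eps>0$ such that $g(y)\neq g(y')$ whenever $0<|y-y'|<\eps$. Let
\[E=\{(x,x'):f(x)=f(x')\},\qquad D=\{(x,x'):|f(x)-f(x')|<\eps\}.\]
The set $E$ is closed, $D$ is an open neighborhood of it, and both are $G$-invariant. The map $gf\times gf$ sends $D\setminus E$ off the diagonal of $\R^d$. Pull back the class $U$ of Lemma~\ref{l:diag}, for $M=\R^d$, to
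\[H_G^d(D,D\setminus E)\cong H_G^d\bigl(\S^d\times\S^d,(\S^d\times\S^d)\setminus E\bigr),\]
and let $\theta$ be its image in $H_G^d(\S^d\times\S^d)$.

The class $\theta$ has the first property in Lemma~\ref{l:sphere}. It has the second because $(x,-x)\notin E$. For the third, choose $x_0$ that maximizes the first coordinate of $gf$. The image of $gf$ lies in a closed half-space $\Pi$ with $v_0=gf(x_0)$ on its boundary. The restriction of $\theta$ to $\S^d\times\{x_0\}$ is thus pulled back from $H^d(\Pi,\Pi\setminus\{v_0\})=0$. This contradicts Lemma~\ref{l:sphere}.

Now suppose that $\aff(Y)\leq d$. Cover $Y$ by finitely many relatively open sets, each inside an affine subspace of dimension at most $d$. A generic linear map $\R^n\to\R^d$ is injective on each of these subspaces. It is then locally injective on $Y$, which we have ruled out.
\end{proof}

\section{Proof of Theorem~\ref{t:top}}

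\subsection{Thinning Near the Non-Manifold Points}

In this subsection $s\geq2$, and $Y\subseteq\R^n$ is a compact set with $\tp(Y)\leq s$. Let $M$ be the set of points that have an open neighborhood in $Y$ homeomorphic to $\R^s$, and let $Z=Y\setminus M$. Then $M$ is an $s$-manifold and $Z$ is compact. Either may be empty, and the distance to the empty set is infinite.

A \emph{chart} is an embedding $\varphi:V\to\R^s$ of an open subset $V$ of $Y$. By invariance of domain,
\begin{equation}\label{eq:interior}
\varphi(y)\text{ is an interior point of }\varphi(V)\iff y\in M .
\end{equation}
The set $\varphi(V)$ is locally compact, and hence locally closed. So every $z\in Z$ has arbitrarily small open neighborhoods $Y_z$ that a chart identifies with a closed subset of an open ball. We call these \emph{ball neighborhoods}.

By~\eqref{eq:interior}, a ball neighborhood does not fill its ball. The first lemma uses the missing points to remove a preimage.

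\begin{lem}\label{l:push}
Let $P$ be a finite simplicial complex, $\rho:Y\to P$ a continuous map, and $\Gamma\subseteq P$ a finite set such that $\rho^{-1}(\Gamma)$ is a finite subset of $M$. Let $Y_z$ be a ball neighborhood of $z\in Z$, let $p\in Y_z\cap\rho^{-1}(\Gamma)$, and let $W\subseteq P$ be an open set containing $\rho(Y_z)$. Then there is a continuous $\rho':Y\to P$ that equals $\rho$ outside $Y_z$ and satisfies
\[\rho'(Y_z)\subseteq W\qquad\text{and}\qquad(\rho')^{-1}(\Gamma)=\rho^{-1}(\Gamma)\setminus\{p\}.\]
\end{lem}

\begin{proof}
View $Y_z$ as a closed subset of an open ball $B\subseteq\R^s$, and put $\Xi=Y_z\cap\rho^{-1}(\Gamma)$. Since $P$ is an absolute neighborhood retract, $\rho|_{Y_z}$ extends to a map $\tilde\rho:\Omega\to W$, where $\Omega$ is open and $Y_z\subseteq\Omega\subseteq B$. By~\eqref{eq:interior}, the points of $\Xi$ are interior to $Y_z$, so they are isolated in $\tilde\rho^{-1}(\Gamma)$. Hence $\tilde\rho^{-1}(\Gamma)\setminus\Xi$ is closed in $\Omega$, and it is disjoint from $Y_z$. After deleting it from $\Omega$, we have $\tilde\rho^{-1}(\Gamma)=\Xi$.

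Let $\Omega_0$ be the component of $\Omega$ that contains $p$. We claim that there is a point $q\in\Omega_0\setminus Y_z$. Otherwise the closure of $\Omega_0$ in $B$ is a connected subset of $Y_z\subseteq\Omega$, and so equals $\Omega_0$. Then $\Omega_0$ is open and closed in $B$, so $Y_z=B$. This contradicts~\eqref{eq:interior} at $z$.

Since $s\geq2$, the open set $\Omega_0\setminus(\Xi\setminus\{p\})$ is connected. It therefore has a compactly supported homeomorphism $h$ with $h(q)=p$. Extend $h$ to $\Omega$ by the identity. Let $\rho'=\tilde\rho h$ on $Y_z$, and $\rho'=\rho$ elsewhere. The two maps differ only within a compact subset of $Y_z$, so $\rho'$ is continuous. The preimage of $\Gamma$ in $Y_z$ is now $Y_z\cap h^{-1}(\Xi)=\Xi\setminus\{p\}$.
\end{proof}

The order of the quantifiers in the next lemma is important: $\delta$ does not depend on $\eta$.

\begin{lem}[Thinning]\label{l:thin}
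For every $\eps>0$ there is $\delta\in(0,\eps]$ with the following property. For every sufficiently small $\eta>0$, there are a finite simplicial complex $P$ of dimension at most $s$ and continuous maps $\rho:Y\to P$ and $\psi:P\to\R^n$ such that:
\begin{enumerate}
\item $\psi$ sends vertices into $Y$, and it is affine on each simplex, with image of diameter less than $\eta$;
\item $|\psi\rho(y)-y|<\eps$ for all $y\in Y$;
\item $\dist(\psi(\sigma),Z)\geq\delta$ for every $s$-simplex $\sigma$ of $P$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the open cubes $\prod_i(a(m_i-1),a(m_i+1))$ for $m\in\mathbb Z^n$, where $a$ is chosen so that their diameter is $\eps'=\eps/2^{n+1}$. They cover $\R^n$. The parities of the $m_i$ split them into $2^n$ families of pairwise disjoint cubes. Cover $Z$ by finitely many ball neighborhoods, each contained in a cube. Choose $\delta\leq\eps$ such that these neighborhoods cover $\{y\in Y:\dist(y,Z)<2\delta\}$.

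Let $\eta<\delta/3$ be small enough that every subset of $Y$ of diameter at most $3\eta$ lies in the domain of a chart. The space $Y$ is a finite union of compact sets that embed in $\R^s$, so $\dim Y\leq s$ by the sum theorem~\cite{HW}. Take a finite open cover of $Y$ by nonempty sets of diameter less than $\eta/2$, with at most $s+1$ sets through each point. Let $P_0$ be its nerve, and let $\rho_0:Y\to P_0$ be given by a partition of unity. Let $\psi$ be the simplexwise affine map that sends each vertex to a point of its set. The first item holds, and $|\psi\rho_0(y)-y|<\eta$.

Call an $s$-simplex $\tau$ of $P_0$ \emph{near} if $\dist(\psi(\tau),Z)<\delta$. We remove the near simplices in three steps. The \emph{error} of a map $\rho:Y\to P_0$ is $\max_y|\psi\rho(y)-y|$.

\smallskip
\emph{Step 1: a point with a finite preimage.}
Fix a near simplex $\tau$ and identify its interior with $\R^s$. The compact set $C=\rho_0^{-1}(\{v:|v|\leq4\})$ has diameter at most $3\eta$, so it lies in the domain of a chart $\varphi$. Choose a piecewise linear map $\pi$, from a cube containing $\varphi(C)$ to $\R^s$, that is injective on each simplex of a finite triangulation and satisfies $|\pi\varphi-\rho_0|<1$ on $C$. On $C$, replace $\rho_0$ by $(1-\lambda)\rho_0+\lambda\pi\varphi$. Here $\lambda:C\to[0,1]$ is continuous, equals $1$ where $|\rho_0|\leq3$, and equals $0$ where $|\rho_0|=4$. The new map agrees with $\pi\varphi$ on its preimage of the unit ball.

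By~\eqref{eq:interior}, the compact set $\varphi(C\cap Z)$ is nowhere dense, and hence so is its image under $\pi$. Choose a point $c_\tau$ of the unit ball outside this image. Its preimage under the new map is a finite subset of $M$.

Do this for all near simplices, and let $\Gamma$ be the set of the points $c_\tau$. The error is now less than $2\eta$. Every preimage of a point of $\Gamma$ is within $\delta+3\eta<2\delta$ of $Z$. Assign it to one of the chosen ball neighborhoods that contains it, and to a cube that contains this neighborhood.

\smallskip
\emph{Step 2: removing the preimages.}
We use $2^n$ rounds, one for each family of cubes. Let $\rho$ be the map at the start of a round, and let $V$ be a cube of its family. Put
\[W=\{b\in P_0:\dist(\psi(b),\psi\rho(V\cap Y))<\eta\}.\]
Apply Lemma~\ref{l:push}, always with this $W$, once for each point assigned to $V$. The map changes only on $V\cap Y$, and still sends this set into $W$. The cubes of a family are disjoint, so the whole round increases the error by at most $\eps'+\eta$. After the last round, the image misses $\Gamma$.

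\smallskip
\emph{Step 3: deleting the simplices.}
In each near simplex $\tau$, project radially from $c_\tau$ to $\partial\tau$. This yields a map $\rho$ into the complex $P$ obtained from $P_0$ by deleting the interiors of the near simplices. Its error is at most $3\eta+2^n(\eps'+\eta)$, which is less than $\eps$ for small $\eta$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:top}]
For $d\leq2$ we have $\tp(Y)\geq\dim Y\geq k=d$. So let $d\geq3$, and assume towards a contradiction that $\tp(Y)\leq s$, where $s=k$. Note that
\[2\leq s<d\qquad\text{and}\qquad 2s-2\leq d .\]
Let $f$ be the separating map, and choose $\eps>0$ with $|f(x)-f(-x)|\geq3\eps$ for all $x$. Let $M$ and $Z$ be as above, and let $\delta$ be given by Lemma~\ref{l:thin}.

The manifold $M$ is a Euclidean neighborhood retract~\cite[Section~IV.8]{Dold}. So there are an open set $O\subseteq\R^n$ and a retraction $r:O\to M$. The set $M'=\{y\in Y:\dist(y,Z)\geq\delta/2\}$ is a compact subset of $M$. Take $\eta\leq\delta/8$ so small that Lemma~\ref{l:thin} applies, and that $r$ is defined on the $\eta$-neighborhood of $M'$ and moves its points by less than $\delta/8$. Let $P,\rho,\psi$ be given by that lemma. Define
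\[A=\bigcup\{\sigma:\dist(\psi(\sigma),Z)\geq\delta/2\},\qquad
F=\bigcup\{\sigma\times\tau:\dist(\psi(\sigma),\psi(\tau))\geq\delta/4\},\]
where $\sigma$ and $\tau$ range over the closed simplices of $P$. Then $A$ is a subcomplex of $P$, and $F$ is an invariant subcomplex of $P^2$ that is disjoint from $\Delta_P$. They have three properties.
\begin{enumerate}
\item[(a)] \emph{For every $x$, the pair $(\rho f(x),\rho f(-x))$ lies in $F$.} Indeed, the $\psi$-images of the two points are at least $\eps\geq\delta$ apart, and $\delta-2\eta\geq\delta/4$.

\item[(b)] \emph{The map $\mu=r\psi:A\to M$ is defined, and $\mu(a)\neq\mu(a')$ for $(a,a')\in F\cap A^2$.} Indeed, $\psi$ sends the vertices of $A$ into $M'$. So $\psi(A)$ lies in the $\eta$-neighborhood of $M'$, and $|\mu-\psi|<\delta/8$ on $A$.

\item[(c)] \emph{The set $P^2\setminus(A^2\cup F)$ has dimension at most $2s-2$.} Indeed, if $\sigma$ is an $s$-simplex and $\sigma\times\tau\not\subseteq F$, then $\dist(\psi(\tau),Z)\geq\delta-\delta/4-\eta\geq\delta/2$. Hence $\sigma\times\tau\subseteq A^2$.
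\end{enumerate}
We now build a class in $H_G^d(P^2,F)$ that restricts to $w^d$ at every point of the diagonal.

\smallskip
\emph{On the manifold part.}
Let $U$ be the diagonal class of $M$. Its restriction to $\Delta_M$ is a homogeneous element $e\in H^*(M)[w]$. By Lemma~\ref{l:diag}, it is monic of degree $s$ as a polynomial in $w$. Dividing $w^d$ by $e$ with remainder gives a homogeneous $q\in H^*(M)[w]$ such that
\[qe=w^d+\sum_{j=d-s+1}^{d}a_jw^{d-j},\qquad a_j\in H^j(M).\]
Every index in this sum satisfies $j\geq s-1\geq1$.

The map $m(y,y')=r((y+y')/2)$ is defined on an invariant open neighborhood of $\Delta_M$ in $M^2$. It is $G$-invariant, and $m(y,y)=y$. By excision, $m^*(q)\,U$ defines a class in $H_G^d(M^2,M^2\setminus\Delta_M)$. By (b), it pulls back along $\mu\times\mu$ to a class
\[\theta_A\in H_G^d(A^2,F\cap A^2)\cong H_G^d(A^2\cup F,F).\]
The restriction of $\theta_A$ to $\Delta_A$ is $w^d+\sum_j\mu^*(a_j)w^{d-j}$.

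\smallskip
\emph{Along the diagonal.}
All $s$-simplices of $P$ lie in $A$, so $H^{j+1}(P,A)=0$ for $j\geq s-1$. Hence each $\mu^*(a_j)$ extends to a class $b_j\in H^j(P)$. The class
\[w^d+\sum_jb_jw^{d-j}\in H_G^d(\Delta_P)\]
agrees with $\theta_A$ on $(A^2\cup F)\cap\Delta_P=\Delta_A$. By Mayer-Vietoris, the two classes have a common extension $\theta_0\in H_G^d(X,F)$, where $X=A^2\cup F\cup\Delta_P$.

\smallskip
\emph{On the rest.}
The action on $P^2\setminus X$ is free, and by (c) this set has dimension at most $d$. So $H_G^{d+1}(P^2,X)=0$, and $\theta_0$ extends to a class $\theta_1\in H_G^d(P^2,F)$.

\smallskip
Let $\theta\in H_G^d(\S^d\times\S^d)$ be the pullback of $\theta_1$ along $\rho f\times\rho f$. It has the first property in Lemma~\ref{l:sphere} because the $b_j$ have positive degrees. It has the second by (a). It has the third because its restriction to $\S^d\times\{x_0\}$ is pulled back from $H^d(P)$, which vanishes as $\dim P\leq s<d$. This is a contradiction.
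\end{proof}

\subsection{Upper Bound}

An \emph{$\eps$-map} on a compact metric space is a continuous map whose fibers have diameter less than $\eps$. If $f:\S^d\to K$ is separating, then so is its composition with an $\eps$-map on $K$, provided that $\eps$ is small enough.

The round sphere has $\tp(\S^d)=d$. The rest of Theorem~\ref{t:top} follows by applying the next lemma to a compact subpolyhedron of $T^k$ that contains the image of~\eqref{eq:tripod}.

\begin{lem}[Ordering the sheets]\label{l:sheets}
Let $K$ be a compact polyhedron of dimension at most $k$, and let $\eps>0$. There is a piecewise linear $\eps$-map $\Phi$ from $K$ to a Euclidean space such that $\tp(\Phi(K))\leq k+1$.
\end{lem}

\begin{proof}
Triangulate $K$ with simplices of diameter less than $\eps/2$, and pass to the barycentric subdivision. Its vertices can be colored by $0,\ldots,k$ so that no color repeats in a simplex. Let $u:K\to\Delta_k$ be the simplicial map given by the colors. Thus $u_c(x)$ is the barycentric coordinate of $x$ at its vertex of color $c$, and is zero if there is no such vertex.

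For a nonempty set $I$ of colors and $v\in\Delta_k$, define
\[\gamma_I(v)=\min_{c\in I}v_c-\max_{c\notin I}v_c,\qquad
\beta_I(v)=\max\Bigl\{0,\ \gamma_I(v)-\frac1{2(k+1)^2}\Bigr\},\]
where an empty maximum is $0$. For each $v$, the sets $I$ with $\gamma_I(v)>0$ form a chain. Their values $\gamma_I(v)$ sum to $\max_cv_c\geq1/(k+1)$, so some $\beta_I(v)$ is positive.

If $\gamma_I(u(x))>0$, then the smallest simplex containing $x$ has a unique face $\sigma_I(x)$ with color set $I$. This face is locally constant in $x$. Take an independent vector $e_\sigma$ for each simplex $\sigma$, and set
\[\Phi(x)=\Bigl(u(x),\ \sum_{I:\,\beta_I(u(x))>0}\beta_I(u(x))\,e_{\sigma_I(x)}\Bigr).\]
This map is continuous and piecewise linear. If $\Phi(x)=\Phi(x')$, then $x$ and $x'$ lie in simplices with a common face. So $\Phi$ is an $\eps$-map.

Fix $v_0\in\Delta_k$, and let $I_1\subsetneq\ldots\subsetneq I_r$ be the sets with $\gamma_I(v_0)>0$. Choose a compact neighborhood $W$ of $v_0$ on which these $\gamma_{I_j}$ are positive and all other $\beta_I$ vanish. The set $\Phi(u^{-1}(W))$ is a neighborhood in $\Phi(K)$ of every point that lies over $v_0$. It suffices to embed it in $\Delta_k\times\R\subseteq\R^{k+1}$.

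Each $x\in u^{-1}(W)$ has a locally constant \emph{flag} $(\sigma_{I_1}(x),\ldots,\sigma_{I_r}(x))$. Every entry of a flag determines the earlier entries. So two flags that differ in some position differ in all later positions. Fix a linear order on the simplices, and list the flags that occur in lexicographic order. Let $j(i)$ be the first position in which the $i$-th and $(i+1)$-th flags differ. For a point $x$ with the $\ell$-th flag, define
\[h(x)=\sum_{i<\ell}\ \sum_{j\geq j(i)}\beta_{I_j}(u(x)).\]
The function $h$ is continuous on $u^{-1}(W)$.

We claim that $\Phi$ and $(u,h)$ have the same fibers on $u^{-1}(W)$. Let $u(x)=u(x')=v$. If $x$ and $x'$ have the same flag, then both maps identify them. Otherwise, let their flags have indices $\ell<\ell'$. Since the order is lexicographic, the two flags first differ in position $j_0=\min_{\ell\leq i<\ell'}j(i)$. Therefore,
\[\Phi(x)=\Phi(x')\iff\beta_{I_j}(v)=0\text{ for all }j\geq j_0\iff h(x)=h(x').\]
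This proves the claim. As $u^{-1}(W)$ is compact, its images under $\Phi$ and under $(u,h)$ are homeomorphic.
\end{proof}

\section{Proofs of Theorems~\ref{t:sm} and~\ref{t:radon}}

Theorem~\ref{t:sm} follows from~\eqref{eq:tripod} and the next lemma, by the same composition as above.

\begin{lem}\label{l:smooth}
Let $K\subseteq\R^n$ be a compact polyhedron of dimension at most $k$, and let $\eps>0$. There is an $\eps$-map from $K$ to a Euclidean space whose image is locally contained in real-analytic submanifolds of dimension at most $k+2\sqrt k+2$.
\end{lem}

The plan is to project $K$ to a space of dimension about $k+\sqrt k$, so that each fiber spans only about $\sqrt k$ dimensions. These spans vary discontinuously. We replace them by spectral subspaces of a matrix that depends polynomially on the base point. The two-scale partition of unity used below is the one from Cellina's approximate selection theorem~\cite{Cellina}.

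\begin{lem}[Flattening the fibers]\label{l:flat}
Let $K\subseteq\R^n$ be compact, and let $g:K\to\R^s$ be continuous. Assume that every fiber of $g$ has at most $L$ points and spans a linear space of dimension at most $r$. Then for every $\eps>0$ there is a continuous $\Psi:K\to\R^n$, with $|\Psi(x)-x|<\eps$ for all $x$, such that the image of $(g,\Psi)$ is locally contained in real-analytic submanifolds of dimension at most $s+r$.
\end{lem}

\begin{proof}
Let $\eta>0$ be small, and put $\alpha=(L+1)\eta^2$. By compactness, every $a\in g(K)$ has an open neighborhood $W_a$ such that each point of $g^{-1}(W_a)$ is within $\eta$ of $g^{-1}(a)$. Choose $\lambda>0$ so that every open ball $B(u,\lambda)$ with $u\in g(K)$ lies in some $W_b$. Take a partition of unity $(\phi_a)$ on $g(K)$ subordinate to finitely many of the sets $W_a\cap B(a,\lambda)$. Define
\[Q_0(u)=\sum_a\phi_a(u)\sum_{z\in g^{-1}(a)}zz^{\mathsf T}.\]
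Approximating $Q_0+\frac12\eta^2\,\mathrm{Id}$ by the Weierstrass theorem gives a symmetric matrix $Q(u)$, with entries polynomial in $u\in\R^s$, such that $Q_0\preceq Q\preceq Q_0+\eta^2\,\mathrm{Id}$ on $g(K)$. For each $u\in g(K)$, this matrix has two properties.
\begin{enumerate}
\item[(a)] \emph{At most $r$ eigenvalues of $Q(u)$ exceed $\alpha$.} Choose $b$ with $B(u,\lambda)\subseteq W_b$. If $\phi_a(u)>0$ then $a\in W_b$, so each point of $g^{-1}(a)$ is within $\eta$ of $g^{-1}(b)$. Thus $v^{\mathsf T}Q(u)v\leq L\eta^2+\eta^2$ for every unit vector $v$ orthogonal to $g^{-1}(b)$. The orthogonal complement of $g^{-1}(b)$ has codimension at most $r$, so the min-max principle applies.

\item[(b)] \emph{If $g(x)=u$ and $|v|=1$, then $|\langle x,v\rangle|\leq\eta+\sqrt{v^{\mathsf T}Q(u)v}$.} For each $a$ with $\phi_a(u)>0$ we have $u\in W_a$, so some $z_a\in g^{-1}(a)$ is within $\eta$ of $x$. Since $\sum_a\phi_a(u)\langle z_a,v\rangle^2\leq v^{\mathsf T}Q(u)v$, one of these points satisfies $\langle z_a,v\rangle^2\leq v^{\mathsf T}Q(u)v$.
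\end{enumerate}
Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,2\alpha]$ and to $1$ on $[3\alpha,\infty)$. Applying $\chi$ to the eigenvalues, define the continuous map
\[\Psi(x)=\chi\bigl(Q(g(x))\bigr)\,x .\]
Let $x'$ be the orthogonal projection of $x$ to the span of the eigenvectors of $Q(g(x))$ with eigenvalues at most $3\alpha$. Then $|x-\Psi(x)|\leq|x'|$. If $x'\neq0$, then (b) with $v=x'/|x'|$ gives $|x'|\leq\eta+\sqrt{3\alpha}$. This is less than $\eps$ for small $\eta$.

Finally, fix $u_0\in g(K)$, and choose $\tau\in(\alpha,2\alpha)$ that is not an eigenvalue of $Q(u_0)$. On a small open ball $B\subseteq\R^s$ around $u_0$, the number $\tau$ is never an eigenvalue of $Q(u)$. Let $E(u)$ be the span of the eigenvectors of $Q(u)$ with eigenvalues above $\tau$. The orthogonal projection to $E(u)$ is the integral of the resolvent over a fixed contour, so it is real-analytic on $B$. Its rank is constant, and by (a) it is at most $r$. Hence
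\[\{(u,v):u\in B,\ v\in E(u)\}\]
is a real-analytic submanifold of $\R^s\times\R^n$ of dimension at most $s+r$. Since $\chi$ vanishes on $(-\infty,\tau]$, it contains $(g(x),\Psi(x))$ whenever $g(x)\in B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Let $c=\lceil\sqrt k\rceil$, $s=k+c$ and $m=\lfloor k/c\rfloor$. Let $g:\R^n\to\R^s$ be a generic linear map. It is injective on each simplex of a fixed triangulation of $K$, so the fibers of $g|_K$ have bounded size.

We claim that no fiber contains $m+2$ affinely independent points. This is a general position count of the kind introduced by Hurewicz~\cite{Hurewicz}. The affinely independent $(m+2)$-tuples in $K$ form a semialgebraic set of dimension at most $(m+2)k$. Being constant on one such tuple imposes $(m+1)s$ independent linear conditions on $g$. So the maps that violate the claim form a semialgebraic set of codimension at least
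\[(m+1)s-(m+2)k=(m+1)c-k>0 .\]

Each fiber therefore spans a linear space of dimension at most $r=m+1$. Apply Lemma~\ref{l:flat} with $\eps/2$ in place of $\eps$. Then $(g,\Psi)$ is an $\eps$-map, and $s+r=k+c+m+1\leq k+2\sqrt k+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:radon}]
For the lower bounds, identify $\S^d$ with the unit sphere of the hyperplane $\sum_ix_i=0$ in $\R^{d+2}$. Let $a(x)=x^+/\|x^+\|_1$, where $x^+$ is the positive part of $x$. The points $a(x)$ and $a(-x)$ lie in disjoint faces of $\partial\Delta_{d+1}$. So if $f$ is Radon-free, then $fa$ is separating, and its image is contained in the image $Y$ of $f$. Passing to a subset does not increase any of the three local dimensions. Theorems~\ref{t:aff} and~\ref{t:top} thus give $\aff(Y)\geq d+1$ and $\sm(Y)\geq\tp(Y)\geq\min\{d,t\}$.

For the upper bounds, the inclusion $\partial\Delta_{d+1}\subseteq\R^{d+1}$ has $\aff=d+1$ and $\tp=d$. For the other two we use the extremal Kneser coloring of~\cite{CCMY}. Color a nonempty set $S\subsetneq[d+2]$ by $\min S$ if $|S|\leq k$, and by $0$ otherwise. Since $2(k+1)>d+2$, disjoint sets get different colors. Every chain gets at most $k+1$ colors. The coloring therefore defines a simplicial map from the barycentric subdivision of $\partial\Delta_{d+1}$ to a complex of dimension at most $k$, and this map is Radon-free. It remains Radon-free after composition with an $\eps$-map, for small $\eps$. Lemmas~\ref{l:sheets} and~\ref{l:smooth} now give images with $\tp\leq t$ and with $\sm\leq k+2\sqrt k+2$, respectively.
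\end{proof}

\begin{thebibliography}{99}

\bibitem{AKV} A.~Akopyan, R.~Karasev, and A.~Volovikov. Borsuk-Ulam type theorems for metric spaces. arXiv:1209.1249, 2012.

\bibitem{BB} E.~G. Bajm\'oczy and I.~B\'ar\'any. On a common generalization of Borsuk's and Radon's theorem. \emph{Acta Math. Acad. Sci. Hungar.}, 34, 1979.

\bibitem{BHHLT} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148, 2026.

\bibitem{Borsuk} K.~Borsuk. Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are. \emph{Fund. Math.}, 20, 1933.

\bibitem{Cellina} A.~Cellina. Approximation of set valued functions and fixed point theorems. \emph{Ann. Mat. Pura Appl.}, 82, 1969.

\bibitem{CCMY} Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff. Local Borsuk-Ulam, stability, and replicability. arXiv:2311.01599, 2023.

\bibitem{CF} P.~E. Conner and E.~E. Floyd. \emph{Differentiable Periodic Maps}. Springer, 1964.

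\bibitem{Dold} A.~Dold. \emph{Lectures on Algebraic Topology}. Springer, 1972.

\bibitem{FW} F.~Frick and Z.~Wellner. Covering and labeling generalizations of the Borsuk-Ulam theorem. arXiv:2509.07247, 2025.

\bibitem{Hopf} H.~Hopf. Eine Verallgemeinerung bekannter Abbildungs- und \"Uberdeckungss\"atze. \emph{Portugaliae Math.}, 4, 1944.

\bibitem{Hurewicz} W.~Hurewicz. \"Uber Abbildungen von endlichdimensionalen R\"aumen auf Teilmengen Cartesischer R\"aume. \emph{Sitzungsber. Preuss. Akad. Wiss.}, 1933.

\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem{IJ} M.~Izydorek and J.~Jaworowski. Antipodal coincidence for maps of spheres into complexes. \emph{Proc. Amer. Math. Soc.}, 123, 1995.

\bibitem{Jaw} J.~Jaworowski. Periodic coincidence for maps of spheres. \emph{Kobe J. Math.}, 17, 2000.

\bibitem{ORS} A.~Onischenko, D.~Repov\v s, and A.~Skopenkov. Resolutions of 2-polyhedra by fake surfaces and embeddings into $\R^4$. \emph{Contemp. Math.}, 288, 2001.

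\bibitem{Shchepin} E.~V. Shchepin. On a problem of L.~A. Tumarkin. \emph{Soviet Math. Dokl.}, 15, 1974.

\bibitem{Spanier} E.~H. Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.

\end{thebibliography}

\end{document}
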